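# What Does an Iteration Buy? The Minimax Trade-off between Iterations and Samples for RLHF under KL-constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Reinforcement Learning from Human Feedback (RLHF) alternates between training a model and generating new responses from it. Existing theory describes two extremes. Without iteration, the number of responses grows linearly in the coverage coefficient $C$ of the initial model. With $\tilde O(d)$ iterations, where $d$ is the dimension of the reward model, coverage is not needed. Practical pipelines run a handful of iterations and fall in neither case.

We determine the trade-off in between, for learners that reach the model through the KL-regularized policy improvement oracle. When $d$ exceeds a polylogarithm of $C$, finding an $\epsilon$-optimal policy in $T$ iterations takes $\tilde\Theta(d\,C^{1/T}/\epsilon)$ generated responses. The algorithm trains one exploration policy per iteration, tolerates inexact training, and extends to general reward classes. The lower bound holds even if the learner trains on arbitrary nonlinear, unbounded rewards and has unlimited preference labels. For general $d$ and constant accuracy, the optimal number of responses is $\exp\big(\tilde\Theta(\min\{T^{-1}\log C,\ d/T^3\})\big)$, up to a factor polynomial in $d$. The lower bound rests on a new sampling inequality for random subspaces of Gaussian space.

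## 1 Introduction

*Reinforcement Learning from Human Feedback* (RLHF) aligns a language model by maximizing a learned reward under a KL penalty to the initial model $\pi_0$ (Ouyang et al., 2022). Successful pipelines are iterative: they train a model, collect its responses, and train again (Bai et al., 2022). Xiong et al. (2024) analyzed this process as a KL-regularized contextual bandit. In their framework, offline learning depends on how well the data cover the optimal policy $\pi^*$. An exploring policy, called the *enhancer*, removes this dependence after $\tilde O(d)$ iterations.

Neither result describes the regime in which the method is used. The coverage coefficient $C=\sup\pi^*/\pi_0$ is at least exponential in the KL divergence of $\pi^*$ from $\pi_0$, and Xiong et al. (2024) point to divergences above 25 in practice. The dimension of a reward head is in the thousands. Yet their experiments obtain large gains from three iterations. This raises the question:

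> *How much of the dependence on coverage can $T$ iterations remove, and could a better enhancer remove it in fewer?*

We answer both parts. Our contributions are as follows.

- **$T$ iterations take the $T$-th root of the coverage.** In Section 3 we give an algorithm that needs $\tilde O(d\,C^{1/T}/\epsilon)$ generated responses. It does not need to know $C$. Its number of preference labels is independent of $C$ and $T$.
- **No enhancer does better.** In Section 4 we prove a lower bound that matches in $d$, $C^{1/T}$ and $\epsilon$ simultaneously, up to logarithmic factors. It allows every reward that can be computed from a response and its features.
- **The root law has a sharp range.** Up to logarithmic factors, it persists while $\log C\lesssim d/T^2$. Beyond that point the optimal cost saturates at $\exp(\tilde\Theta(d/T^3))$, and a randomized enhancer attains it (Corollary 2).
- **The upper bound is robust.** In Section 5 we show that training errors are amplified by $C^{1/T}$ rather than $C$, and that $d$ can be replaced by the eluder dimension.

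### 1.1 Related Work

**Theory of KL-regularized RLHF.** We use the formulation and oracle of Xiong et al. (2024), and the likelihood analysis of Zhu et al. (2023). Xie et al. (2024) and Zhao et al. (2025) analyze optimistic algorithms that update after every sample. Zhao et al. (2024) showed that the KL penalty gives $1/\epsilon$ rates, and our Lemma 1 is a form of their argument.

**Coverage and adaptivity.** The closest work is by Foster et al. (2025), who count generated responses separately from labels. They show that the number of responses scales with $C$ when the learner samples only from bounded linear softmax policies. Our core-set filter and our truncation of uncertain responses follow their SpannerSampling algorithm. Kim et al. (2026) prove that on-policy DPO converges quickly once the batch size exceeds a coverage threshold. They also show that two rounds suffice given a G-optimal design over responses. Huang et al. (2026) analyze reference resets with costs polynomial in coverage. Batched linear bandits (Ruan et al., 2021) assume that the features of all available actions are visible. To our knowledge, the trade-off between $T$ and $C$ has not been determined before.

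**Techniques.** Shrinking a set by repeated sampling and filtering goes back to Clarkson (1995) and Lattanzi et al. (2011). It gives root-type trade-offs in streaming linear programming (Assadi et al., 2019). Our use of convexity to analyze Gaussian perturbations is inspired by Abeille and Lazaric (2017).

Instances that reveal one layer per round, and cube-root round bounds, are classical in parallel computation (Karp et al., 1988; Nemirovski, 1994; Balkanski and Singer, 2018). Sampling a set by a random subspace was studied by Raz (1999), and by Klartag and Regev (2011), from whom we take the use of hypercontractivity. Their two-sided estimate in dimension $p$ applies to sets of measure $\exp(-O(p^{1/3}))$. Our Lemma 4 is one-sided and uses a non-uniform measure on the subspace, which lets it reach sets of nearly exponentially small measure.

## 2 Formulation and Existing Approaches

### 2.1 Formulation of Iterative RLHF

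Prompts $x$ are drawn from $d_0$, and responses $a$ lie in a finite set. We write $\mathbb E_\pi$ and $\mathbb P_\pi$ for $x\sim d_0$, $a\sim\pi(\cdot|x)$. For $\eta\in(0,1]$ and a reward $r$, let
$$J_r(\pi)=\mathbb E_\pi[r(x,a)]-\eta\,\mathrm{KL}(\pi\|\pi_0),$$
where the divergence is averaged over prompts. The target is $J=J_{r^*}$, with maximizer $\pi^*$. A label prefers $a^1$ to $a^2$ with probability $\sigma(r^*(x,a^1)-r^*(x,a^2))$, where $\sigma$ is the sigmoid.

**Assumption 1.** We have $r^*=\langle\theta^*,\phi\rangle$ with $\phi(x,a)\in\mathbb R^d$, $\|\phi\|\le1$, $|r^*|\le1$, and $\|\theta^*\|\le B$ for some $B\ge1$. A fixed default response $a_\varnothing$ has $\phi(x,a_\varnothing)=0$.

This follows from the assumptions of Xiong et al. (2024) after replacing $\phi$ by $(\phi-\phi(\cdot,a_\varnothing))/2$ and doubling $\theta^*$. The replacement changes neither preferences nor suboptimality.

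**Definition 1 (Policy improvement oracle; Xiong et al., 2024).** Given $r$, the oracle provides samples from the maximizer of $J_r$, the Gibbs policy $\pi_r(a|x)\propto\pi_0(a|x)e^{r(x,a)/\eta}$.

We treat $\phi$ as a black box, like a neural network. It can be evaluated on a generated response and used inside a training reward, but its range cannot be enumerated.

**Definition 2 (Learner with $T$ iterations and $M$ responses).** The learner knows everything except $\theta^*$ and $\phi$. Each iteration has two steps.

- Using all it has seen, the learner chooses a list of *training rewards* $r(x,a)=h(x,a,\phi(x,a))$, with each $h$ an arbitrary real measurable function.
- For each entry $r$, it receives a fresh prompt $x\sim d_0$, a response $a\sim\pi_r(\cdot|x)$, and $\phi(x,a)$. Entries may be declared in advance to share a prompt.

The $T$ lists have total length at most $M$. At any time, the learner may request independent labels comparing generated or default responses to the same prompt. It finally outputs a policy $\hat\pi$, using one more oracle call.

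**Coverage.** Following Chen et al. (2025), define
$$\mathrm{Cov}(C)=\mathbb P_{\pi^*}\big(\pi^*(a|x)>C\pi_0(a|x)\big).$$
An instance has *coverage at most $C$* if $\mathrm{Cov}(C)=0$. Every instance has coverage at most $e^{2/\eta}$.

**Notation.** We write $\|z\|_\Sigma=\sqrt{z^\top\Sigma z}$. The letter $c$ denotes a large absolute constant that may change between occurrences. Tildes hide logarithmic factors.

### 2.2 What Existing Guarantees Leave Open

Methods that sample only from $\pi_0$ pay a cost linear in $C$. The batch methods that avoid this cost use more than Definition 1. The enhancer of Xiong et al. (2024) maximizes an uncertainty score over the whole policy class, and the two-round method of Kim et al. (2026) solves a design problem over the response space.

Practical enhancers instead use best-of-$n$ sampling, earlier checkpoints, moving reference policies, or reward bonuses. With exact optimization, all of these fit Definition 2. Best-of-$n$ uses $n$ responses, and moving the reference adds training rewards together. Our lower bound therefore applies to all of them.

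### 2.3 Preliminary

The three lemmas below are variants of standard facts. They are proved in Appendix B.

**Value perturbation.** The first lemma converts reward error into suboptimality.

**Lemma 1.** Let $r,r'$ be bounded and let $\pi_\tau=\pi_{r+\tau(r'-r)}$. If $\mathbb E_{\pi_\tau}(r'-r)^2\le\kappa^2$ for all $\tau\in[0,1]$, then
$$J_r(\pi_r)-J_r(\pi_{r'})\le\min\{2\kappa,\ \kappa^2/(2\eta)\}.$$

Given a target $\epsilon\in(0,1]$, we set $\kappa^2=\epsilon\max\{\epsilon,\eta\}/4$. This makes the right side at most $\epsilon$.

**Core-set filter.** Fix $\lambda\in(0,1]$. Start with an empty core set and $\Sigma=\lambda I$, and scan the generated pairs one at a time. Whenever $\|\phi(x,a)\|_{\Sigma^{-1}}>1$, add $(x,a)$ to the core set and add $\phi\phi^\top$ to $\Sigma$. Let $\Sigma_t$ be the matrix after iteration $t$. Define the *uncovered set* $U_t$ and three constants by
$$U_t=\{(x,a):\|\phi(x,a)\|_{\Sigma_t^{-1}}>1\},\qquad \iota=\log\frac2\lambda,\qquad D=3d\iota,\qquad D_\delta=D+\log\frac1\delta .$$

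**Lemma 2.** The core set has at most $D$ elements, and $\log\det(\Sigma_T/\lambda)\le D$. Suppose that iteration $t$ scans $m$ pairs drawn i.i.d. from a law determined by the past, and let $p_t$ be the mass of $U_t$ under that law. Then $\sum_{t=1}^Tp_t\le2D_\delta/m$ with probability at least $1-\delta$.

**Reward estimation.** Compare each core response with $a_\varnothing$ a total of $n=\lceil(d+\log(1/\delta))/(\lambda B^2)\rceil$ times. Let $\hat\theta$ maximize the likelihood subject to $\|\theta\|\le B$ and $|\langle\theta,\phi\rangle|\le1$ on the core set.

**Lemma 3.** With probability at least $1-\delta$, $\|\hat\theta-\theta^*\|_{\Sigma_T}\le25B\sqrt\lambda$.

## 3 Iterative Learning with Core-set Exploration

### 3.1 Algorithms

A batch from $\pi_0$ covers all but a small fraction of $\pi_0$. The next enhancer is trained to produce only the uncovered responses, so its batch covers all but a small fraction of the remainder. These fractions multiply. This resembles the multi-step rejection sampling of Xiong et al. (2024), applied to uncertainty instead of reward.

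---

**Algorithm 1: Core-set exploration**

**Input:** number of iterations $T$, batch size $m$, and $\lambda$. Set $M=mT$.

1. For $t=1,\dots,T$, generate $m$ responses on fresh prompts and pass them through the filter.
   - **Option I.** Use the single training reward $(2+\eta\log M)\,\mathbf 1\{(x,a)\in U_{t-1}\}$.
   - **Option II.** For each response, draw $g\sim N(0,\Sigma_{t-1}^{-1}/d)$ and use the training reward $\langle g,\phi(x,a)\rangle^2$.
2. Label the core set and compute $\hat\theta$.
3. Output $\hat\pi=\pi_{\hat r}$.
   - **Option I.** Set $\hat r=-1$ on $U_T$, and $\hat r=\langle\hat\theta,\phi\rangle$ elsewhere.
   - **Option II.** Let $\hat r$ be $\langle\hat\theta,\phi\rangle$ clipped to $[-1,1]$.

---

Option II rewards the squared disagreement between a reward model and a random perturbation of it. It is meant for instances with extremely poor coverage.

### 3.2 Main Results: $T$ Iterations Take the $T$-th Root of the Coverage

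**Theorem 1.** Under Assumption 1, run Option I with $\lambda=\kappa^2/(625B^2)$. With probability at least $1-2\delta$, simultaneously for all $C\ge1$,
$$J(\pi^*)-J(\hat\pi)\le\epsilon+2\,\mathrm{Cov}(C)+\frac{10\,D_\delta\,C^{1/T}}{M}.$$
The number of labels is $\tilde O\big(d^2/(\epsilon\max\{\epsilon,\eta\})\big)$.

The proof is in Appendix C. If the coverage is at most $C$, then $M=\tilde O(d\,C^{1/T}/\epsilon)$ responses give suboptimality $2\epsilon$.

**The first iterations matter most.** For $C=e^{25}$, the factor $C^{1/T}$ is about $7\times10^{10}$ at $T=1$, about $4200$ at $T=3$, and about $150$ at $T=5$.

**A KL bound is enough.** The negative part of $\log(\pi^*/\pi_0)$ has mean at most 1 under $\pi^*$. Markov's inequality then gives $\mathrm{Cov}(e^T)\le(\mathrm{KL}(\pi^*\|\pi_0)+1)/T$. Taking $C=e^T$ shows that the number of iterations can depend on the KL divergence and $\epsilon$ alone.

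The second option has no dependence on coverage.

**Theorem 2.** Under Assumption 1, run Option II with $\lambda=\kappa^2/(3125\,dB^2)$, any $T\ge1$, and
$$m\ge6D_\delta\,\lambda^{-2}\exp\big(375\,d\iota^4/T^3\big).$$
With probability at least $1-2\delta$, $J(\pi^*)-J(\hat\pi)\le\epsilon$. The number of labels is $\tilde O\big(d^3/(\epsilon\max\{\epsilon,\eta\})\big)$.

The proof is in Appendix D.

**Iterated training, one round of labels.** Both options request all labels at the end. In this model, only training and generation need to be repeated.

## 4 Lower Bounds for Arbitrary Enhancers

### 4.1 Main Results: No Enhancer Does Better

**Theorem 3.** Let $T,S\ge1$ and $C\ge10^4\cdot2^T$ be integers, and let $\beta\in(0,1]$. Suppose that
$$\eta\log C\le\tfrac14,\qquad S\le B^2,\qquad d\ge c\,S\,T^2\beta^{-2}\log C\,\log\log C .$$
Consider any learner with $T$ iterations, $M$ responses, and any number of labels. There is an instance satisfying Assumption 1, with coverage at most $C$, on which with probability at least $1/5$
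$$J(\pi^*)-J(\hat\pi)\ge\frac1{60}\min\Big\{1,\ \frac{S\,C^{(1-\beta)/T}}{c\,M\log^3C}\Big\}.$$
This remains true if all of $\phi$ is revealed after the last label, before the learner chooses $\hat\pi$.

The proof is in Appendix E. A condition of the form $\eta\log C=O(1)$ is necessary, since the coverage never exceeds $e^{2/\eta}$.

Take $\beta=T/\log_2C$, so that $C^{\beta/T}=2$, and take $S$ as large as allowed. The result matches Theorem 1.

**Corollary 1 (Minimax rate).** Suppose that $C\ge10^4\cdot2^T$, $\eta\log C\le1/4$, $B\ge\sqrt d$, and $d\ge c\log^3C\log\log C$. For $\epsilon<1/60$, the number of responses needed to find an $\epsilon$-optimal policy in $T$ iterations, with probability $9/10$ on all instances with coverage at most $C$, is
$$\tilde\Theta\big(d\,C^{1/T}/\epsilon\big).$$
The hidden factors are polylogarithmic in $B$, $C$ and $1/\epsilon$.

Together, the three theorems cover every dimension. Fix $B=1$, $d,C\ge3$, and $\eta\le1/(4\log C)$. Let $M^*$ be the least $M\ge1$ for which some learner with $T$ iterations is $0.01$-optimal, with probability $9/10$, on all instances with coverage at most $C$.

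**Corollary 2 (The full trade-off).** For all $T\ge1$ and $\beta\in(0,1]$,
$$(1-\beta)\min\Big\{\frac{\log C}T,\ \frac{\beta^2d}{c\,T^3\log d}\Big\}-c\log d\ \le\ \log M^*\ \le\ \min\Big\{\frac{\log C}T,\ \frac{c\,d\log^4d}{T^3}\Big\}+c\log d .$$

In particular, with a large enough polynomial budget, the optimal number of iterations is $\min\{\log C,d^{1/3}\}$ up to powers of $\log d$. With a constant number of iterations, the budget may have to be nearly exponential in $d$.

### 4.2 The Hard Instance

Responses fall into $T+1$ levels, each rarer than the previous one by a factor of about $C^{1/T}$. The features of each level lie in a random subspace. Only the last level has nonzero reward, and its sign is unknown. We show that each iteration uncovers only one level.

The difficulty is that training rewards are arbitrary. If each level were a single feature vector, a large random reward would select a uniformly random level, and one iteration would suffice. We therefore need each level to be low-dimensional and yet to imitate a full-dimensional Gaussian against any fixed test. The next lemma provides such levels. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$, and write $\mu(f)=\int f\,d\mu$.

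**Lemma 4 (Subspace sampler).** Let $s\ge2$, $\alpha\in(0,1/16]$, and $\ell\ge\max\{5,\alpha s\}$. For every $p$ there is a random probability measure $\mu$ on $\mathbb R^p$ with the following properties.

1. It is supported on a subspace of dimension at most $c\,\ell\,\alpha^{-2}\log s$.
2. Its mean is $\mathbb E\mu=\gamma$.
3. For every bounded measurable $f$ with $0\le f\le e^s\gamma(f)$,
$$\mathbb P\Big(\mu(f)<\frac{e^{-2\alpha s}}{64s^2}\,\gamma(f)\Big)\le s\,e^{-\ell}.$$

The dimension bound does not depend on $p$. The measure is built in about $\log_2s$ stages, each of which halves the logarithm of the ratio between the maximum and the mean of $f$.

## 5 Toward Practical Implementations

Theorem 1 needs neither exact training nor linear rewards. Both extensions are proved in Appendix C.

**Proposition 1 (Inexact enhancers).** Suppose that each enhancer of Option I is replaced by a policy within total variation distance $\zeta$ of it, averaged over prompts. Then Theorem 1 holds with the additional term $4\zeta C^{1/T}$.

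For general rewards, let $\mathcal F\ni r^*$ be a finite class of $[-1,1]$-valued functions that vanish at $a_\varnothing$. Training rewards may now depend on the values $(f(x,a))_{f\in\mathcal F}$. Call $z=(x,a)$ uncovered if some $f,f'\in\mathcal F$ satisfy
$$\sum_{z'\in\text{core set}}(f(z')-f'(z'))^2\le\kappa^2\qquad\text{and}\qquad|f(z)-f'(z)|>\kappa .$$

**Proposition 2 (General reward classes).** Run Option I with this notion of uncovered pair, $n=\lceil72\kappa^{-2}\log(|\mathcal F|/\delta)\rceil$ labels per core element, and least-squares estimation. The suboptimality bound of Theorem 1 holds with $D$ equal to the eluder dimension of $\mathcal F$ at scale $\kappa$ (Russo and Van Roy, 2013). At most $Dn$ labels are used.

## 6 Conclusion

With the policy improvement oracle, $T$ iterations reduce the cost of poor coverage from $C$ to $C^{1/T}$. No training reward improves this exponent until the cost reaches $\exp(\tilde\Theta(d/T^3))$.

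Our results count iterations and generated responses. They do not count the computation inside the oracle, which may itself scale with $C$ (Foster et al., 2025). We do not claim that the label bounds or logarithmic factors are optimal.

## Appendix A. Notation Table and Organization

| Notation | Description |
|---|---|
| $T,\ m,\ M$ | Iterations, batch size, total generated responses |
| $\pi_r$ | Gibbs policy of the reward $r$ |
| $\Sigma_t,\ U_t$ | Core-set covariance and uncovered set after iteration $t$ |
| $p_t$ | Mass of $U_t$ under the sampling law of iteration $t$ |
| $\kappa^2$ | $\epsilon\max\{\epsilon,\eta\}/4$ |
| $\iota,\ D,\ D_\delta$ | $\log(2/\lambda)$, $3d\iota$, $D+\log(1/\delta)$ |

Appendix B proves Lemmas 1–3. Appendices C and D prove the upper bounds. Appendix E proves the lower bound and Corollary 2. Appendix F states the standard inequalities we use.

## Appendix B. Proofs of the Preliminary Lemmas

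**Proof of Lemma 1.** Let $\Delta=r'-r$ and
$$\psi(\tau)=\max_\pi J_{r+\tau\Delta}(\pi)=\eta\,\mathbb E_x\log\mathbb E_{a\sim\pi_0}e^{(r+\tau\Delta)/\eta}.$$
Then $\psi'(\tau)=\mathbb E_{\pi_\tau}\Delta$ lies in $[-\kappa,\kappa]$, and $\psi''(\tau)=\eta^{-1}\mathbb E_x\mathrm{Var}_{\pi_\tau(\cdot|x)}\Delta\le\kappa^2/\eta$. Since $J_r(\pi_{r'})=\psi(1)-\psi'(1)$,
$$J_r(\pi_r)-J_r(\pi_{r'})=\int_0^1\big(\psi'(1)-\psi'(\tau)\big)d\tau=\int_0^1\tau\psi''(\tau)\,d\tau .$$
The two expressions give the two bounds. ∎

**Proof of Lemma 2.** Suppose the core set has $yd$ elements. Each addition at least doubles $\det\Sigma$ and raises the trace by at most 1. Hence
$$2^y\le\det(\Sigma_T/\lambda)^{1/d}\le1+y/\lambda\le2^{1+y/2}/\lambda .$$
This gives $2^{y/2}\le2/\lambda$. So $y\le3\iota$ and $\log\det(\Sigma_T/\lambda)\le2d\iota$.

Let $I_i$ indicate that the $i$-th scanned pair is added, and let $P_i$ be its conditional mean given the earlier pairs. The process $\exp\big(\sum_i[(1-e^{-1})P_i-I_i]\big)$ is a supermartingale. Since $\sum_iI_i\le D$, Markov's inequality gives $\sum_iP_i\le2D_\delta$ with probability at least $1-\delta$. The uncovered set only shrinks, so $P_i\ge p_t$ for every $i$ in iteration $t$. ∎

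**Proof of Lemma 3.** Condition on the core set. Let $\mathcal L$ be the negative log-likelihood and $\Delta=\hat\theta-\theta^*$. The constraint set is convex and contains $\theta^*$. On it, $\nabla^2\mathcal L\succeq\frac n6(\Sigma_T-\lambda I)$, because $\sigma'(1)\ge1/6$. From $\mathcal L(\hat\theta)\le\mathcal L(\theta^*)$ we get
$$\tfrac n{12}\big(\|\Delta\|_{\Sigma_T}^2-4\lambda B^2\big)\le\|\nabla\mathcal L(\theta^*)\|_{\Sigma_T^{-1}}\|\Delta\|_{\Sigma_T}.$$
For a unit vector $v$, Hoeffding's inequality gives $\mathbb P(\langle v,\Sigma_T^{-1/2}\nabla\mathcal L(\theta^*)\rangle\ge y)\le e^{-2y^2/n}$. Take a union bound over a $\frac12$-net of size $5^d$. With probability at least $1-\delta$,
$$\|\nabla\mathcal L(\theta^*)\|^2_{\Sigma_T^{-1}}\le4n\big(d+\log\tfrac1\delta\big)\le4n^2\lambda B^2 .$$
Thus $w=\|\Delta\|_{\Sigma_T}/(B\sqrt\lambda)$ satisfies $w^2-4\le24w$, so $w\le25$. ∎

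## Appendix C. Proofs for Option I

**Proof of Theorem 1.** Work on the events of Lemmas 2 and 3. Let $\pi^t$ be the enhancer of iteration $t$, and put
$$u_t(x)=\pi_0(U_t|x),\qquad\xi=e^{-2/\eta}/M .$$
Since $U_t\subseteq U_{t-1}$,
$$\pi^t(U_t|x)=\frac{u_t(x)}{u_{t-1}(x)+\xi(1-u_{t-1}(x))}\ge\frac{u_t(x)}{u_{t-1}(x)+\xi}.$$

Fix a prompt $x$. If $u_T(x)<\xi$, then $\pi^*(U_T|x)\le e^{2/\eta}\xi=1/M$.

Otherwise every $u_t(x)$ is at least $\xi$, so $u_t/u_{t-1}\le2\pi^t(U_t|x)$. The AM–GM inequality and $u_0\le1$ give
$$u_T(x)^{1/T}\le\Big(\prod_{t=1}^T\frac{u_t(x)}{u_{t-1}(x)}\Big)^{1/T}\le\frac2T\sum_{t=1}^T\pi^t(U_t|x).$$
The part of $U_T$ where $\pi^*\le C\pi_0$ has $\pi^*(\cdot|x)$-mass at most $\min\{1,Cu_T(x)\}\le(Cu_T(x))^{1/T}$. Averaging both cases over prompts yields
$$\mathbb P_{\pi^*}(U_T)\le\mathrm{Cov}(C)+\frac1M+\frac{2C^{1/T}}T\sum_{t=1}^Tp_t\le\mathrm{Cov}(C)+\frac{5D_\delta C^{1/T}}M .\tag{1}$$

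Let $\tilde r$ equal $-1$ on $U_T$ and $r^*$ elsewhere. Then $0\le r^*-\tilde r\le2\cdot\mathbf 1_{U_T}$, so
$$J(\pi^*)-J(\hat\pi)\le2\,\mathbb P_{\pi^*}(U_T)+J_{\tilde r}(\pi_{\tilde r})-J_{\tilde r}(\pi_{\hat r}).$$
On $U_T$ we have $\hat r=\tilde r$. Off $U_T$ we have $|\hat r-\tilde r|\le\|\hat\theta-\theta^*\|_{\Sigma_T}\le\kappa$. Lemma 1 bounds the last difference by $\epsilon$, and (1) completes the bound. At most $Dn$ labels are used. ∎

**Proof of Proposition 1.** Lemma 2 applies to the policies actually sampled. The exact enhancers satisfy $\mathbb P_{\pi^t}(U_t)\le p_t+\zeta$. This adds $2\zeta C^{1/T}$ to (1). ∎

**Proof of Proposition 2.** The uncovered set still only shrinks. Each core element is $\kappa$-independent of its predecessors, so the core set has size at most the eluder dimension. The bound on $\sum_tp_t$ used only these two facts.

Let $\hat f$ minimize the squared error between $\sigma(f)$ and the labels. Put $v_f=\sum_{\text{core}}(\sigma(f)-\sigma(r^*))^2$. By Hoeffding's inequality, a fixed $f$ fits at least as well as $r^*$ with probability at most $e^{-nv_f/2}$. So with probability at least $1-\delta$,
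$$\sum_{\text{core}}(\hat f-r^*)^2\le36v_{\hat f}\le72\log(|\mathcal F|/\delta)/n\le\kappa^2 .$$
Hence $|\hat f-r^*|\le\kappa$ off $U_T$, and the proof of Theorem 1 applies. ∎

## Appendix D. Proof for Option II

**Proof of Theorem 2.** Work on the events of Lemmas 2 and 3. Put $\ell=375d\iota^4/T^3$, so that $p_t\le\lambda^2e^{-\ell}/3$ for all $t$. Define
$$H(g)=\max_\pi\big\{\mathbb E_\pi\langle g,\phi\rangle^2-\eta\,\mathrm{KL}(\pi\|\pi_0)\big\},\qquad W_t=\mathbb E_{g\sim N(0,\Sigma_t^{-1}/d)}H(g),$$
and let $\pi^g$ be the maximizer in $H(g)$. Throughout, the matrices $\Sigma_t$ are fixed at their realized values, and expectations are over fresh draws.

The function $H$ is convex and $0\le H(g)\le\|g\|^2$, so $W_0\le1/\lambda$. By Jensen's inequality, the mean of $H$ under a centered Gaussian is monotone in the covariance. We will show that $W_T\le3$.

Write $b_t(g)=\mathbb P_{\pi^g}(U_t)$. Its mean under $N(0,\Sigma_{t-1}^{-1}/d)$ is $p_t$, and
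$$\mathbb E_{\pi^g}\|\phi\|^2_{\Sigma_t^{-1}}\le1+b_t(g)/\lambda .\tag{2}$$

**Step 1: the case $T<5\iota$.** Here $\ell\ge D$. The density of $N(0,\Sigma_1^{-1}/d)$ relative to $N(0,\Sigma_0^{-1}/d)$ is at most $\det(\Sigma_1/\lambda)^{1/2}\le e^\ell$. Under the first law, $\mathbb E\|g\|_{\Sigma_1}^2=1$ and $\mathbb E\|g\|^4_{\Sigma_1}\le3$. By (2) and Cauchy–Schwarz,
$$W_T\le W_1\le\mathbb E\big[\|g\|_{\Sigma_1}^2(1+b_1(g)/\lambda)\big]\le1+\sqrt{3e^\ell p_1}/\lambda\le2 .$$

**Step 2: each iteration contracts $W_t$.** Fix $t$ and change coordinates so that $\Sigma_{t-1}=I$. In these coordinates let
$$P=I-\Sigma_t^{-1},\qquad k_t=\log\det\Sigma_t,\qquad\alpha_t=\tfrac12(1+k_t/\ell)^{-1/2}.$$
Then $0\preceq P\preceq I$ and $\operatorname{tr}P^2\le\operatorname{tr}P\le k_t$.

Let $g\sim N(0,I/d)$ and $g'=(I+\alpha_tP)^{-1}g$. Since $(1-y)(1+y/2)^2\le1$ on $[0,1]$, we have $\Sigma_t^{-1}\preceq(I+\alpha_tP)^{-2}$. Therefore $W_t\le\mathbb EH(g')$.

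Put $y=\langle g',\phi\rangle$ and $w=\langle g',\Sigma_t^{-1}\phi\rangle$. Then $\langle g,\phi\rangle=y+\alpha_t(y-w)$, so
$$\langle g,\phi\rangle^2\ge y^2+2\alpha_ty(y-w)\ge y^2+\alpha_t(y^2-w^2).$$
Use $\pi^{g'}$ as a candidate in the maximum defining $H(g)$. We have $\mathbb E_{\pi^{g'}}y^2\ge H(g')$ and $w^2\le\|g'\|^2\|\phi\|^2_{\Sigma_t^{-1}}$. With (2), this gives
$$H(g)\ge(1+\alpha_t)H(g')-\alpha_t\|g'\|^2\big(1+b_t(g')/\lambda\big).\tag{3}$$

Let $\rho$ be the density of the law of $g'$ relative to that of $g$. Let $v_i\in[4/9,1]$ be the eigenvalues of $(I+\alpha_tP)^{-2}$. A Gaussian integral gives
$$\mathbb E\rho(g)^2=\prod_i\big(1-(1-v_i)^2\big)^{-1/2}\le\exp\Big(\sum_i(1-v_i)^2\Big)\le\exp(4\alpha_t^2\operatorname{tr}P^2)\le e^\ell .$$
Reweighting the law of $g$ by $\rho^2$ gives a centered Gaussian with variances $v_i/((2-v_i)d)\le1/d$. Hence $\mathbb E[\rho(g)^2\|g\|^4]\le3e^\ell$, and Cauchy–Schwarz gives
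$$\mathbb E\big[\|g'\|^2b_t(g')\big]\le\sqrt{3e^\ell p_t}\le\lambda .$$
Also $\mathbb E\|g'\|^2\le1$. Taking expectations in (3) gives $W_{t-1}\ge(1+\alpha_t)W_t-2\alpha_t$, that is,
$$W_t-2\le(W_{t-1}-2)/(1+\alpha_t).$$

**Step 3: the case $T\ge5\iota$.** Lemma 2 gives $\sum_tk_t\le D$. By $\log(1+\alpha_t)\ge2\alpha_t/3$ and Jensen's inequality,
$$\sum_t\log(1+\alpha_t)\ge\frac T3\Big(1+\frac D{T\ell}\Big)^{-1/2}=\frac T3\Big(1+\frac{T^2}{125\iota^3}\Big)^{-1/2}\ge\iota .$$
The last inequality uses $T\ge5\iota$ and $\iota\ge\log2$. Thus $W_T\le2+e^{-\iota}/\lambda\le3$.

**Step 4: suboptimality.** Let $\pi$ be the Gibbs policy of a $[-1,1]$-valued reward. Comparing it with $\pi_0$ gives $\eta\,\mathrm{KL}(\pi\|\pi_0)\le2$. Using $\pi$ as a candidate in $H(g)$ and averaging over $g$ gives
$$\mathbb E_\pi\|\phi\|^2_{\Sigma_T^{-1}}\le d(W_T+2)\le5d .$$
Clipping does not increase the error, so $\mathbb E_\pi(\hat r-r^*)^2\le5d\cdot625\lambda B^2=\kappa^2$. This applies to every reward between $r^*$ and $\hat r$. Lemma 1 finishes the proof. ∎

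## Appendix E. Proof of the Lower Bound

### E.1 Proof of Lemma 4

Let $G$ denote a $p\times k$ matrix with independent standard Gaussian entries. Let $u,u'$ be independent and uniform on $\{\pm k^{-1/2}\}^k$.

Suppose $0\le f\le e^s$ and $\gamma(f)=1$. For standard Gaussian vectors $X,X'$ with coordinatewise correlation $\varrho$, Lemma 6 and Hoeffding's lemma give
$$\mathbb Ef(X)f(X')\le\|f\|_{1+|\varrho|}^2\le e^{2s|\varrho|},\qquad\mathbb Ee^{2s|\langle u,u'\rangle|}\le2e^{2s^2/k}.\tag{4}$$
Define
$$(A_Gf)(y)=\mathbb E_uf\Big(\frac{y+\sqrt{15}\,Gu}4\Big),\qquad Z(G)=\gamma(A_Gf).$$
Then $Z$ is smooth and positive, and $\mathbb EZ=1$. In Steps 1–3 we assume $s\ge80$ and set
$$t=\min\{\ell,s/16\},\qquad k=\lceil1000\,t/\alpha^2\rceil .$$
Note that $t\ge\max\{5,\alpha s\}$, so $s/k\le\alpha/1000$.

**Step 1: one matrix keeps most of the mass.** Let $Q$ be the law of an independent pair $y\sim\gamma$ and $u$, reweighted by $f((y+\sqrt{15}Gu)/4)/Z$. Its divergence from the original law is at most $s-\log Z$. Differentiating the Gaussian density of $y$ gives
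$$\nabla_G\log Z=\sqrt{15}\,\mathbb E_Q[yu^\top].$$
For any matrix $N$ with $\|N\|_F=1$, under the original law,
$$\mathbb E\exp\big(\sqrt{k/2}\;y^\top Nu\big)\le\mathbb E\exp\big(\|N^\top y\|^2/4\big)\le\sqrt2 .$$
Put $b=s+1$ and $Y=b-\log Z\ge1$. Lemma 8 gives $\mathbb E_Q[y^\top Nu]\le\sqrt{2/k}\,Y$. Hence $\|\nabla\log Z\|_F\le\sqrt{30/k}\,Y$, and so $\Psi=\log Y$ is $\sqrt{30/k}$-Lipschitz in $G$.

Next we bound the mean of $\Psi$. Convexity gives $Y\ge b(1+\Psi-\log b)$. By Lemma 7,
$$e^{-b}=\mathbb Ee^{-Y}\le\exp\big(-b(1+\mathbb E\Psi-\log b)+15b^2/k\big).$$
Thus $\mathbb E\Psi\le\log b+15b/k$. By Lemma 7 again, with probability at least $1-e^{-t}$,
$$\Psi\le\log b+15b/k+\sqrt{60t/k}\le\log b+\alpha/3 .$$
On this event $-\log Z\le b(e^{\alpha/3}-1)\le\alpha s$, that is,
$$\gamma(A_Gf)\ge e^{-\alpha s}.\tag{5}$$

**Step 2: one matrix flattens $f$.** Apply (4) with $\varrho=(1+15\langle u,u'\rangle)/16$. This gives $\mathbb E\,\gamma((A_Gf)^2)\le2e^{s/8+2s^2/k}$. By Markov's inequality, with probability at least $1-e^{-t}$,
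$$\gamma\big((A_Gf)^2\big)\le2e^{t+s/8+2s^2/k}\le e^{s/4}.\tag{6}$$
Call $G$ *good* if (5) and (6) hold. Let $\Lambda=e^{s/2-\alpha s}/4$. Since $(w-\Lambda)_+\le w^2/(4\Lambda)$, a good matrix satisfies
$$\gamma(\min\{A_Gf,\Lambda\})\ge e^{-\alpha s}-e^{-s/4+\alpha s}\ge e^{-\alpha s}/2 .$$

**Step 3: one stage.** Draw $q=\lceil4\ell/t\rceil$ independent matrices and let $\mathcal K=q^{-1}\sum_iA_{G_i}$. The probability that at least half of them are not good is at most
$$2^q(2e^{-t})^{q/2}\le e^{-tq/4}\le e^{-\ell}.$$
Otherwise the function $f'=q^{-1}\sum_i\min\{A_{G_i}f,\Lambda\}$ satisfies
$$f'\le\mathcal Kf,\qquad\gamma(f')\ge\tfrac14e^{-\alpha s}\gamma(f),\qquad0\le f'\le e^{s/2}\gamma(f').\tag{7}$$
By homogeneity, such an $f'$ also exists without the normalization $\gamma(f)=1$. The Markov kernel $\mathcal K$ does not depend on $f$, and it uses $qk\le c\ell/\alpha^2$ Gaussian columns.

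**Step 4: the last stage.** Suppose now that $s<80$. Take $k=160^2$ and $q=\lceil128\ell\rceil$, and define $\nu(f)=q^{-1}\sum_i\mathbb E_uf(G_iu)$.

When $\gamma(f)=1$, each term has mean 1, and by (4) its second moment is at most 4. By the Paley–Zygmund inequality, each term is at least $1/2$ with probability at least $1/16$. By Lemma 9, at least $q/32$ terms are this large, except with probability $e^{-\ell}$. In that case $\nu(f)\ge\gamma(f)/64$.

**Step 5: composition.** Build independent kernels $\mathcal K_1,\dots,\mathcal K_I$ for the parameters $s,s/2,\dots$, as long as the parameter is at least 80. Then $2^I\le s$. With an independent last stage $\nu$, set
$$\mu(f)=\nu(\mathcal K_I\cdots\mathcal K_1f).$$
A draw from $\mu$ is a linear combination of the Gaussian columns, which proves property 1. Its coefficients are independent of the columns and their squares sum to 1, which proves property 2.

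For property 3, apply (7) stage by stage, conditioning on the earlier stages, and then apply Step 4. The kernels preserve inequalities. So, except with probability $(I+1)e^{-\ell}\le se^{-\ell}$,
$$\mu(f)\ge\frac{4^{-I}e^{-2\alpha s}}{64}\gamma(f)\ge\frac{e^{-2\alpha s}}{64s^2}\gamma(f).$$
∎

### E.2 The Random Instance

Set
$$s=\log C,\quad K=(C/8)^{1/T}\ge2,\quad\alpha=\frac\beta{16T},\quad\ell=5+\frac sT,\quad\omega=\frac{e^{-2\alpha s}}{64s^2},\quad p=\lfloor d/S\rfloor .$$
Since $T\le s/\log2$, we have $\ell\le9s/T$. So $T$ measures from Lemma 4 together span at most $cT^2\beta^{-2}s\log s$ dimensions. By the hypothesis on $d$, this is at most $p/20$.

There are $S$ hard prompts $x_1,\dots,x_S$, each of probability $\vartheta/S$, where $\vartheta\in(0,1]$ is chosen below. The remaining probability goes to a prompt whose features are all zero. The responses are $a_\varnothing,1,\dots,C$, and $\pi_0$ is uniform on $\{1,\dots,C\}$. The coverage is therefore at most $C$.

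Each hard prompt has its own block of $p$ coordinates, and an independent copy of the following construction.

- Draw independent measures $\mu_1,\dots,\mu_T$ from Lemma 4, and an independent $v\sim\gamma$. Let $\mu_{T+1}$ be the point mass at $v$.
- Give each $a\in\{1,\dots,C\}$ an independent level $j(a)\in\{1,\dots,T+1\}$, with $\mathbb P(j(a)>t)=K^{-t}$ for $0\le t\le T$.
- Draw $z_a\sim\mu_{j(a)}$ independently, and give $a$ the feature $z_a/\|z_a\|$.

Let $v_\perp$ be the component of $v$ orthogonal to the supports of $\mu_1,\dots,\mu_T$. Let $\mathcal G$ be the event that level $T+1$ is nonempty, that it has at most $C/10$ responses, and that $\|v_\perp\|\ge\|v\|/2$.

The size of level $T+1$ is binomial with mean 8. Also $1-\|v_\perp\|^2/\|v\|^2$ has mean at most $1/20$. By Markov's inequality,
$$\mathbb P(\mathcal G)\ge1-e^{-8}-80/C-1/15\ge0.9 .$$

On $\mathcal G$, set this block of $\theta^*$ to $\pm\|v\|v_\perp/(2\|v_\perp\|^2)$, with an independent uniform sign. Off $\mathcal G$, set it to zero. Each block has norm at most 1, so Assumption 1 holds. Levels $1,\dots,T$ have reward 0. On $\mathcal G$, level $T+1$ has reward $\pm1/2$.

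### E.3 One Iteration Reveals One Level

Fix a hard prompt $x_i$. Let $\mathcal H_t$ be the $\sigma$-field generated by the following:

- the other $S-1$ copies, including their signs;
- the measures $\mu_1,\dots,\mu_t$ of copy $i$;
- the responses of level at most $t$ in copy $i$, with their levels and vectors;
- the random seeds of the learner, sampler and labeler that are used before iteration $t+1$ draws its prompts.

The seeds are independent of the instance.

**Lemma 5.** Let $1\le t\le T$, and let $r$ be a training reward whose function $h$ is $\mathcal H_{t-1}$-measurable. Then
$$\mathbb E\big[\pi_r(j(a)>t\mid x_i)\,\big|\,\mathcal H_{t-1}\big]\le p_{\rm leak}:=\frac{22s}{\omega K}\le\frac{c\log^3C}{C^{(1-\beta)/T}}.$$

*Proof.* Condition on $\mathcal H_{t-1}$. This fixes the set $R=\{a:j(a)\ge t\}$. Call $a\in R$ *deep* if $j(a)>t$. The responses in $R$ are deep independently with probability $1/K$. Given its level, each $z_a$ has law $\gamma$.

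Let $w_a(z)=\exp(h(x_i,a,z/\|z\|)/\eta)$. Then
$$\pi_r(j(a)>t\mid x_i)=\frac{\sum_{a\text{ deep}}w_a(z_a)}{\sum_{a=1}^Cw_a(z_a)}.\tag{8}$$
Put $L=16s/\omega$. If $|R|\le L$, a deep response exists with probability at most $L/K$, and the lemma follows. Otherwise choose $\tau>0$ with
$$\sum_{a\in R}\gamma(w_a>\tau)\le L\le\sum_{a\in R}\gamma(w_a\ge\tau).$$
Let $f_a=\min\{w_a,\tau\}$ and $F=\sum_{a\in R}f_a$. Then $\gamma(F)\ge L\tau$ and $F\le C\tau\le e^s\gamma(F)$. We exclude three events.

1. Some deep response has $w_a(z_a)>\tau$. This has probability at most $L/K$.
2. We have $\mu_t(F)<\omega\gamma(F)$. The measure $\mu_t$ is independent of $\mathcal H_{t-1}$, so Lemma 4 bounds this probability by $se^{-\ell}\le s/K$.
3. Event 2 does not occur, but $\sum_{a:j(a)=t}f_a(z_a)<\omega\gamma(F)/4$. Given $\mu_t$, this is a sum over $R$ of independent $[0,\tau]$-valued variables, with mean $(1-1/K)\mu_t(F)\ge\omega\gamma(F)/2$. Lemma 9 bounds the probability by $e^{-\omega L/16}=e^{-s}\le1/K$.

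Outside these events, (8) is at most
$$\frac4{\omega\gamma(F)}\sum_{a\text{ deep}}f_a(z_a),$$
whose expectation is $4/(\omega K)$. The total is at most $(L+s+1+4/\omega)/K\le p_{\rm leak}$. ∎

### E.4 Proof of Theorem 3

Take $\vartheta=\min\{1,S/(10Mp_{\rm leak})\}$ and fix $i$.

**The truncated run.** Consider a modified run in which, during iteration $t$, each response to $x_i$ is drawn from its Gibbs policy conditioned on $j(a)\le t$. If no such response exists, $a_\varnothing$ is returned.

Every response to $x_i$ seen in this run has reward 0, so its labels at $x_i$ are fair coins. By induction, its choices for iteration $t$ are $\mathcal H_{t-1}$-measurable.

Couple the two runs so that they agree until, in some iteration $t$, the real run draws a response to $x_i$ of level greater than $t$. Each entry has prompt $x_i$ with probability $\vartheta/S$. By Lemma 5 and a union bound along the truncated run, the runs differ with probability at most
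$$M(\vartheta/S)\,p_{\rm leak}\le1/10 .$$

**The sign is unknown.** Neither $\phi$ nor the transcript of the truncated run depends on the sign of block $i$. So neither does its output. Let $y$ be the mass that this output puts on level $T+1$ at $x_i$, and let $\mathrm{gap}_i\ge0$ denote suboptimality at $x_i$. On $\mathcal G$ there are two cases.

- If the sign is positive, a point mass on a response of level $T+1$ has value $\frac12-\eta\log C\ge\frac14$. Hence $\mathrm{gap}_i\ge\frac14-\frac y2$.
- If the sign is negative, $\pi_0$ has value at least $-\frac1{20}$. Hence $\mathrm{gap}_i\ge\frac y2-\frac1{20}$.

The two bounds sum to $1/5$, so one of them is at least $1/10$. In the real run, therefore,
$$\mathbb P(\mathrm{gap}_i\ge1/10)\ge0.9/2-1/10\ge1/3 .$$

**Combining the prompts.** The fraction of indices $i$ with $\mathrm{gap}_i\ge1/10$ has mean at least $1/3$. It is therefore at least $1/6$ with probability at least $1/5$. On that event $J(\pi^*)-J(\hat\pi)\ge\vartheta/60$. This probability is an average over instances, so some fixed instance attains it. Substituting the bound on $p_{\rm leak}$ proves the theorem. ∎

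### E.5 Proof of Corollary 2

For the upper bound, apply Theorems 1 and 2 with $\epsilon=1/200$ and $\delta=1/20$. Then $\iota=O(\log d)$ and $1/\lambda=O(d)$. This gives both terms of the minimum when $T\le d$. When $T>d$, use Theorem 2 with $d$ iterations, which needs only $\mathrm{poly}(d)$ responses.

For the lower bound, let
$$C'=\Big\lfloor\min\Big\{C,\ \exp\Big(\frac{\beta^2d}{c\,T^2\log d}\Big)\Big\}\Big\rfloor .$$
If $C'<10^4\cdot2^T$, the claimed lower bound is negative for large $c$. Otherwise $\log\log C'\le\log d$, so Theorem 3 applies with coverage $C'$ and $S=1$. It gives $M^*\ge(C')^{(1-\beta)/T}/(cd^3)$. Taking logarithms proves the claim. ∎

## Appendix F. Technical Lemmas

**Lemma 6 (Gaussian hypercontractivity; O'Donnell, 2014, Chapter 11).** Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. Then $\mathbb Ef(X)g(X')\le\|f\|_{1+|\varrho|}\|g\|_{1+|\varrho|}$, with norms taken under $\gamma$.

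The next three lemmas can be found in Boucheron et al. (2013).

**Lemma 7 (Gaussian concentration).** Let $\Psi$ be an $L$-Lipschitz function of a standard Gaussian vector. Then $\mathbb Ee^{y(\Psi-\mathbb E\Psi)}\le e^{y^2L^2/2}$ for all real $y$, and $\mathbb P(\Psi>\mathbb E\Psi+L\sqrt{2t})\le e^{-t}$ for all $t>0$.

**Lemma 8 (Donsker–Varadhan).** For probability measures $Q\ll P$, we have $\mathbb E_QX\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^X$.

**Lemma 9 (Chernoff bound).** A sum of independent $[0,\tau]$-valued variables with mean $\bar m$ is below $\bar m/2$ with probability at most $e^{-\bar m/(8\tau)}$.
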